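# Hyperedge Selection with Optimal Sparsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning on a hypergraph, the label is often smooth on only some of the hyperedges, and one wishes to identify them from noisy observations. Nguyen and Mamitsuka showed that their joint selection model does so with probability $1-O(n^{-1})$ when the smoothness gap exceeds $2\sqrt{2/\pi}$ times the noise level $\delta$. We find the exact condition under which that model succeeds. We then propose a selection rule that works for every positive gap, on arbitrary hypergraphs, with exponentially small failure probability, and we prove a corresponding lower bound for all rules. For a fixed positive relevance threshold, minimum hyperedge size $N$ and at most $\exp(N^{o(1)})$ hyperedges, the smallest recoverable gap is $(2\beta+o(1))\delta/\sqrt{\log N}$, where $\beta=0.28016\ldots$ is Bernstein's constant. We also determine the critical gap when the noise level is uncertain.

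## 1 Introduction

Hypergraphs describe data in which objects are related in groups, such as communities of users or records sharing an attribute. Learning methods usually look for labels that vary little within each group [2], [3]. Since some groups may have nothing to do with the label, it is important to know when the relevant ones can be identified.

Nguyen and Mamitsuka [1] formalized this as sparse support recovery, or *sparsistency*. The mean absolute deviation of the true label is at most $\gamma_r$ on a relevant hyperedge and exceeds $\gamma_i$ on an irrelevant one. Their Theorem 2 concerns a fixed number of hyperedges, each of size proportional to the number $n$ of nodes. Under Gaussian noise of standard deviation $\delta$, it guarantees recovery with probability $1-O(n^{-1})$ if $\gamma_i-\gamma_r>2\sqrt{2/\pi}\,\delta$. We are not aware of a later improvement.

The closest statistical results concern the $l_1$ norm of a Gaussian mean vector, which corresponds to one hyperedge with a known central label. Following Lepski, Nemirovski and Spokoiny [4], Cai and Low [5] found the optimal estimation rate. They obtained the sharp constant for bounded means, but not for unrestricted means. Kania, Manole, Wasserman and Balakrishnan [6], extending Ingster [7], found the critical gap of the associated testing problem up to logarithmic factors. For fixed $\gamma_r$ and $\gamma_i$, those factors decide whether recovery is possible at all.

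The contributions of this work are:

1. We give the exact sparsistency condition for the model of [1]. It needs less than half of the earlier gap, and the failure probability is exponentially small (Theorem 1).
2. We remove the gap condition with a new rule, and bound the failure probability of all rules from below (Theorem 2, our main result). This gives the critical gap with its sharp constant. It also gives the constant left undetermined in [5].
3. We find the exact gap needed when $\delta$ is only known to lie in an interval (Theorem 3).

Section 2 introduces the smoothness measures. Section 3 presents the models and their guarantees, and Section 4 contains the proofs.

## 2 Smoothness Measures on Hypergraphs

Let $G=(V,E)$ have $n$ nodes and $m$ distinct hyperedges, which may overlap arbitrarily. Let $N=\min_e|e|\ge2$. Let $m_0\ge1$ be the largest number of pairwise disjoint hyperedges of size $N$, and put $d=\max_i\sum_{e\ni i}1/|e|$. The measure used for joint selection in [1] is
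$$ss(f,e)=\min_{\mu\in\mathbb R}\frac1{|e|}\sum_{i\in e}|f_i-\mu|.$$
The minimum is attained at the lower median $\operatorname{med}_e(f)$. The map $ss(\cdot,e)$ is a seminorm. It is $1$-Lipschitz in the maximum norm and $|e|^{-1/2}$-Lipschitz in the Euclidean norm.

We obtain new measures by replacing $|x|$ with a function that can be estimated without bias. Let $\mathcal E_T$ be the set of entire functions of exponential type at most $T$ that are real on $\mathbb R$.

**Definition 1 (Majorant).** A *$T$-majorant* is a function $g\in\mathcal E_T$ with $g(x)\ge|x|$ on $\mathbb R$. Its *excess at level $a\ge0$* is the supremum of $\mathbb E[g(X)-|X|]$ over random variables with $\mathbb E|X|\le a$. We write $b(a)$ for the infimum of this excess over all $1$-majorants.

By scaling, the infimum over $T$-majorants is $b(Ta)/T$. The function $b$ is related to
$$\beta=\inf_{g\in\mathcal E_1}\sup_{x\in\mathbb R}\big|g(x)-|x|\big|.$$
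This number is Bernstein's constant $0.28016\ldots$ [12], [13].

**Definition 2 (Critical bandwidth).** Let $0\le\gamma_r<\gamma_i$ and $\Delta=\gamma_i-\gamma_r$. If $\gamma_r=0$, put $\Omega=0$. Otherwise, $\Omega$ is the positive solution of
$$b(\Omega\gamma_r)=\Omega\Delta.$$

Lemma 2 shows that $\Omega$ is well defined and that
$$\Omega\le\frac{2\beta}{\Delta},\qquad \Omega\asymp\frac{\gamma_r}{\gamma_i\Delta},\qquad \Omega\Delta\to2\beta\ \text{ as }\ \gamma_r/\Delta\to\infty.\tag{1}$$
Throughout, $c$, $C$ and the constants in $\asymp$ are positive and universal, and may change between occurrences. The variable $Z$ is standard normal.

## 3 Sparsely Smooth Models

### 3.1 Selection Models

We observe a label $Y_i$ on every node, with noise level $\delta>0$.

**Definition 3 (Joint selection [1]).** Given $\lambda>0$ and a cut-off $\gamma$, compute
$$\hat f=\arg\min_f\ \tfrac12\|Y-f\|_2^2+\lambda\sum_{e\in E}ss(f,e),$$
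and select the hyperedges with $ss(\hat f,e)\le\gamma$.

**Definition 4 (Deconvolved selection).** Take a majorant $g$ whose excess at level $\gamma_r$ is at most $\Delta-\tau$, where $\tau>0$. Put
$$u(x)=\mathbb E\,g(x+\mathrm i\delta Z),\qquad I_e=\{\mu:|\mu-\operatorname{med}_e(Y)|\le\delta\sqrt{|e|}\}.$$
Select the hyperedges with
$$S_e:=\min_{\mu\in I_e}\frac1{|e|}\sum_{i\in e}u(Y_i-\mu)\le\gamma_i-\frac\tau2.$$

### 3.2 Properties

**Computation.** The pair $(g,\tau)$ is chosen in Lemma 3 and depends only on $\gamma_r,\gamma_i,\delta$. Once $u$ is available, each score is a one-dimensional minimum of a Lipschitz function over a bounded interval.

**Related formulations.** Removing Gaussian noise by adding imaginary noise is a known device [9], and Pensky [10] used Fourier deconvolution to estimate absolute moments. Approximating $|x|$ for the upper bound, and using the dual measures as priors for the lower bound, is the strategy of [4], [5]. Polyanskiy and Wu [8] developed this duality in general, up to constant factors. High-frequency perturbations of a wide Gaussian appear in the lower bounds of Kim [11]. Here we identify the extremal problem $b$ and carry out both bounds without losing a constant in the gap.

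### 3.3 Sparsistency

#### 3.3.1 General assumptions

**(A1) Noise.** The errors $Y_i-y_i$ are independent $N(0,\delta^2)$ variables, where $y\in\mathbb R^n$ is the true label.

**(A2) Relevance.** Every hyperedge is either *relevant*, meaning $ss(y,e)\le\gamma_r$, or *irrelevant*, meaning $ss(y,e)>\gamma_i$.

**(A3) Separation.** $\Delta=\gamma_i-\gamma_r>0$.

These are the general assumptions of [1]. We do not use its growth model. A rule *fails* if its output differs from the set of relevant hyperedges. Let $P^*$ be the infimum, over all rules, of the worst-case failure probability over labels satisfying (A2).

#### 3.3.2 Sparsistency for joint selection

Put $\psi(x)=\mathbb E|x+\delta Z|$. Then $\psi(0)=\sqrt{2/\pi}\,\delta$ and $\psi(x)>|x|$.

**Theorem 1.** *Suppose that (A1)–(A3) hold.*

1. *Let $0<t\le\delta$, $H=8\delta^2/t^2$ and*
$$\gamma_r+\psi(0)+\lambda d+t\le\gamma\le\psi(\gamma_i)-\lambda d-t.$$
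*On every hypergraph, joint selection fails with probability at most $3H^2m\exp(-N/(2H))$.*
2. *Fix $\gamma_r,\gamma_i,\delta$ with $\psi(\gamma_i)<\gamma_r+\psi(0)$, and let $E=\{V\}$. For any deterministic sequences of $\lambda$ and $\gamma$, the worst-case failure probability of joint selection tends to $1$ as $N\to\infty$.*

Apart from the boundary case, the exact condition is therefore $\psi(\gamma_i)>\gamma_r+\psi(0)$. It holds whenever $\Delta\ge\sqrt{2/\pi}\,\delta$.

In the notation of [1], $d=D/n\le DR$, and the hypothesis there reads $\lambda DR<\Delta/2-\psi(0)$. Part 1 with the midpoint cut-off thus contains [1, Theorem 2], with an exponential rate. It also allows $\lambda$ of order $n$. Part 2 shows that arbitrarily small gaps require a different rule.

#### 3.3.3 Sparsistency for deconvolved selection

**Theorem 2.** *Suppose that (A1)–(A3) hold with $\Delta\le\delta$, and put $q=2\delta/\Delta$. The following hold on every hypergraph.*

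1. *For a suitable $(g,\tau)$, deconvolved selection fails with probability at most*
$$2m\exp\big(-c\,q^{-16}Ne^{-\delta^2\Omega^2}\big).$$
2. *If $N\ge Cq^{12}$, then*
$$P^*\ge1-\Big(1-\tfrac18\exp\big(-Cq^{22}Ne^{-\delta^2\Omega^2}\big)\Big)^{m_0}.$$

If $\Delta>\delta$, part 1 applies after lowering $\gamma_i$ to $\gamma_r+\delta$. Hence every fixed positive gap allows recovery with failure probability exponentially small in $N$, provided $\log m=o(N)$. The error exponent is $e^{-\delta^2\Omega^2}$ up to powers of $q$, which we have not optimized. These powers do not affect the critical gap.

**Corollary 1.** *Fix $\delta>0$ and $\varepsilon\in(0,1)$. Consider a sequence of problems with $\ell=\log(N/\log 2m)\to\infty$ and $\gamma_r\ge e^{-o(\ell)}$. Put*
$$\Delta^*=\frac{\delta}{\sqrt\ell}\;b\Big(\frac{\gamma_r\sqrt\ell}{\delta}\Big).$$
*If $\Delta\ge(1+\varepsilon)\Delta^*$, then $P^*\to0$. If $\Delta\le(1-\varepsilon)\Delta^*$ and $\log(N/\log 2m_0)\sim\ell$, then $\liminf P^*>0$.*

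The condition on $m_0$ is automatic when $m\le\exp(N^{o(1)})$. For all such hypergraphs and every fixed $\gamma_r>0$, the critical gap is
$$\Delta^*=(2\beta+o(1))\frac{\delta}{\sqrt{\log N}}.$$

For polynomially small $\gamma_r$, which is covered by [6] when the centre is known, Corollary 1 makes no claim. Our lower bounds use the fact that, as in [1, Theorem 2], the labels are not confined to a fixed interval.

The proof also determines the constant in the unbounded problem of Cai and Low. They showed that the risk below has order $1/\log n$, with lower constant $4\beta^2/(9e^2)$ [5, Theorems 1 and 3].

**Corollary 2.** *If $Y\sim N(y,I_n)$, then*
$$\inf_{\hat L}\sup_{y\in\mathbb R^n}\mathbb E\Big(\hat L-\frac1n\sum_i|y_i|\Big)^2=\frac{\beta^2+o(1)}{\log n}.$$

#### 3.3.4 Sparsistency with an uncertain noise level

Deconvolved selection uses the value of $\delta$. Some knowledge of it is unavoidable, since Gaussian variation of the true labels can be mistaken for noise. The next theorem gives the exact cost.

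**Theorem 3.** *Fix $\gamma_r,\gamma_i$ and $0<\delta_1<\delta_2$. Suppose that $\delta$ is only known to lie in $[\delta_1,\delta_2]$, and put $\Delta_0=\sqrt{2(\delta_2^2-\delta_1^2)/\pi}$.*

1. *If $\Delta>\Delta_0$, some rule fails with probability at most $4me^{-aN}$ for all such $\delta$, where $a>0$ depends only on the four fixed parameters.*
2. *If $\Delta<\Delta_0$, then on any sequence of hypergraphs with $N\to\infty$, every rule fails with probability at least $1/2-o(1)$ in the worst case over $(y,\delta)$.*

## 4 Proof for Sparsistency

We use the following standard facts. First, $P(|Z|>t)\le e^{-t^2/2}$. Second, an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. Third, if $v\in\mathcal E_T$ is bounded on $\mathbb R$, then [14]
$$\|v'\|_\infty\le T\|v\|_\infty,\qquad |v(z)|\le\|v\|_\infty e^{T|\operatorname{Im}z|},\tag{2}$$
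where the norms are taken over $\mathbb R$.

### 4.1 Sparsistency for joint selection

We begin with a lemma that serves both models.

**Lemma 1.** *Let $u$ be $\Lambda$-Lipschitz and $\bar u(x)=\mathbb Eu(x+\delta Z)$. Let $0<t\le\Lambda\delta$, $H=8\Lambda^2\delta^2/t^2$ and $k=|e|$. With probability at least $1-3H^2e^{-k/(2H)}$, we have $\operatorname{med}_e(y)\in I_e$ and*
$$\sup_{\mu\in I_e}\Big|\frac1k\sum_{i\in e}\big(u(Y_i-\mu)-\bar u(y_i-\mu)\big)\Big|\le t.$$

*Proof.* Except with probability $ke^{-k/2}$, all errors on $e$ are at most $\delta\sqrt k$ in absolute value. Then $I_e$ contains $\operatorname{med}_e(y)$ and lies in the fixed interval of length $4\delta\sqrt k$ centred there.

Cover that interval by at most $\sqrt{8Hk}+1$ points to accuracy $t/(4\Lambda)$. The displayed average is $2\Lambda$-Lipschitz in $\mu$, so it suffices to bound it by $t/2$ at these points. At each point this fails with probability at most $2e^{-k/H}$. Since $H\ge8$, the total failure probability is at most $3Hke^{-k/H}\le3H^2e^{-k/(2H)}$. ∎

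*Proof of Theorem 1.*

**Step 1: sufficiency.** The penalty is $\lambda d$-Lipschitz in each coordinate. If $|\hat f_i-Y_i|>\lambda d$, a small move of $\hat f_i$ toward $Y_i$ would decrease the objective. Hence $\|\hat f-Y\|_\infty\le\lambda d$ and $|ss(\hat f,e)-ss(Y,e)|\le\lambda d$.

Apply Lemma 1 with $u(x)=|x|$, so that $\bar u=\psi$. For relevant $e$, take $\mu=\operatorname{med}_e(y)$ and use $\psi(x)\le|x|+\psi(0)$. This gives $ss(Y,e)\le\gamma_r+\psi(0)+t$.

For irrelevant $e$, take $\mu=\operatorname{med}_e(Y)$. The function $\psi$ is even, convex and strictly increasing on $[0,\infty)$, so Jensen's inequality gives $ss(Y,e)>\psi(\gamma_i)-t$. A union bound proves part 1.

**Step 2: the solution for one hyperedge.** Let $E=\{V\}$ and $s=\lambda/N$. Minimize jointly over $f$ and the centre $\mu$. At an optimum $(\hat f,\hat\mu)$, the residual $Y_i-\hat f_i$ is $Y_i-\hat\mu$ clipped to $[-s,s]$. The residuals sum to zero because the penalty is translation invariant. Also,
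$$ss(\hat f,V)=\frac1N\sum_i(|Y_i-\hat\mu|-s)_+.$$

Let $\psi_s(x)=\mathbb E(|x+\delta Z|-s)_+=\psi(x)-\mathbb E\min(|x+\delta Z|,s)$. Choose $a>\gamma_i$ with $\psi(a)-\psi(0)<\gamma_r$. Since $|a+\delta Z|$ stochastically dominates $|\delta Z|$,
$$\psi_s(a)-\psi_s(0)\le\psi(a)-\psi(0)<\gamma_r.\tag{3}$$

**Step 3: two labels that cannot both be classified correctly.** Empirical distribution functions of Gaussian samples converge in probability, uniformly and in $L^1$. The $L^1$ convergence makes empirical averages converge uniformly over all $1$-Lipschitz functions.

**Step 3.1.** The label $y=(N\gamma_r/2,-N\gamma_r/2,0,\dots,0)$ is relevant. In the sum below, its first two nodes contribute at least $|Y_1-Y_2|-2s$. Moreover, $\psi_s(\mu)\ge\psi_s(0)$. Thus, uniformly in $\mu\in\mathbb R$ and $0\le s\le\sqrt N$,
$$\frac1N\sum_i(|Y_i-\mu|-s)_+\ge\gamma_r+\psi_s(0)-o_P(1).\tag{4}$$

**Step 3.2.** Now use the labels $a$ and $-a$ in numbers differing by at most one. This label is irrelevant for large $N$. The empirical law $Q_N$ of $Y$ converges to $Q=\frac12N(a,\delta^2)+\frac12N(-a,\delta^2)$. The mean clipped residual about $\mu$ is
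$$\int_0^s\big[Q_N(x>\mu+v)-Q_N(x<\mu-v)\big]\,dv,$$
which is nonincreasing in $\mu$ and vanishes at $\hat\mu$.

At $\mu=\varepsilon>0$, the integrand converges uniformly and in $L^1$ to the continuous negative function $-Q((v-\varepsilon,v+\varepsilon))$. With probability tending to one, the integral is therefore negative for all $s>0$. Likewise it is positive at $\mu=-\varepsilon$. Hence $\hat\mu=o_P(1)$ and $ss(\hat f,V)=\psi_s(a)+o_P(1)$, uniformly in $s$.

**Step 3.3.** If $s\le\sqrt N$, then (3) and (4) show that any cut-off misclassifies one of the two labels with probability $1-o(1)$. If $s>\sqrt N$, the irrelevant label gives $ss(\hat f,V)=0$ with probability $1-o(1)$. A nonnegative cut-off then fails on it, and a negative cut-off fails on the relevant label. ∎

### 4.2 Sparsistency for deconvolved selection

In Sections 4.2–4.4 we rescale so that $\delta=1$. This does not change $q$ or $\delta\Omega$.

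Fix an even Schwartz probability density $K$ with $K(0)>0$ and Fourier transform supported in $[-\frac12,\frac12]$. For example, normalize the squared Fourier transform of a nonnegative even smooth bump on $[-\frac14,\frac14]$. Put
$$\kappa(x)=\int|x-z|K(z)\,dz,\qquad r(x)=\kappa(x)-|x|=2\int(z-|x|)_+K(z)\,dz.$$
Since $\kappa$ is even and $\kappa''=2K$, we have $\kappa\in\mathcal E_{1/2}$ and, for some $c_0>0$,
$$|\kappa'|\le1,\qquad 0\le r(x)\le\frac C{1+x^2},\qquad \kappa(x)-\kappa(0)\ge c_0\min(x^2,|x|).\tag{5}$$

Suppose a majorant $g$ has excess at most $s$ at level $a>0$. Take $X=x$ with probability $\min(1,a/|x|)$ and $X=0$ otherwise. This gives
$$0\le g(x)-|x|\le s\max(1,|x|/a).\tag{6}$$

**Lemma 2.** *The function $b$ is concave and nondecreasing, $b(a)\asymp\min(1,\sqrt a)$, and $b(a)\to2\beta$ as $a\to\infty$. There is a universal $\theta\in(0,1)$ such that*
$$b(ta)\le t^{1-\theta}b(a)\qquad(t\ge1).\tag{7}$$
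*Consequently, $\Omega$ is well defined and (1) holds.*

*Proof.* Mixing the laws of $X$ shows that the excess of each majorant is concave in $a$. It is also nondecreasing, and both properties pass to the infimum. Shifting uniform approximants of $|x|$ upward gives $b\le2\beta$.

**Step 1: order of magnitude.** Let $0<a<1$. By (5), the function $\sqrt a+(\kappa-\kappa(0))/(c_0\sqrt a)$ is a $1$-majorant with excess at most $C\sqrt a$.

Conversely, let a $1$-majorant $g$ have excess at most $s<\infty$. By symmetrizing, we may assume that $g$ is even. Then $v(x)=(g(x)-g(0))/x$ is an odd member of $\mathcal E_1$. By (6), $|v(x)|\le1+s/a$ for $|x|\ge a$. By (2), $|v(x)|\le|x|\,\|v\|_\infty$ everywhere. As $a<1$, these bounds imply $\|v\|_\infty\le1+s/a$. Hence
$$|x|\le g(x)\le s+(1+s/a)x^2\qquad(x\in\mathbb R).$$
This forces $4s(1+s/a)\ge1$, so $s\ge\sqrt a/5$. Monotonicity and $b\le2\beta$ handle $a=0$ and $a\ge1$.

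**Step 2: the limit.** For $a\ge1$, choose a $1$-majorant $g_a$ with excess at most $b(a)+1/a$ at level $a$. By (6) and the Phragmén–Lindelöf principle, $|g_a(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$. Montel's theorem gives a subsequential limit $g\in\mathcal E_1$ as $a\to\infty$. By (6), $0\le g-|x|\le\lim b$. Centring this error shows that $2\beta\le\lim b$.

**Step 3: growth.** By Step 1, $b(\theta a)\ge c\sqrt\theta\,b(a)\ge2\theta b(a)$ for a small fixed $\theta$. Concavity then gives, for almost every $a$,
$$ab'(a)\le\frac{b(a)-b(\theta a)}{1-\theta}\le(1-\theta)b(a).$$
Integrating $(\log b)'$ proves (7).

**Step 4: the bandwidth.** For $\gamma_r>0$, the continuous function $b(T\gamma_r)/T$ therefore decreases strictly from $\infty$ to $0$. So $\Omega$ exists and is unique. With $a=\Omega\gamma_r$, we have $\Omega\Delta=b(a)$ and $\gamma_r/\Delta=a/b(a)\asymp\max(a,\sqrt a)$. Thus $\Omega\Delta\asymp\min(1,\gamma_r/\Delta)\asymp\gamma_r/\gamma_i$, and $a\to\infty$ when $\gamma_r/\Delta\to\infty$. This proves (1). ∎

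From now on $\Delta=2/q\le1$, so $\Omega\le q$ by (1).

**Lemma 3.** *For $\tau=cq^{-3}$, there is a $T$-majorant $g$ with $T^2\le\Omega^2+C$, with $\|g'\|_\infty\le Cq^4$, and with excess at most $\Delta-\tau$ at level $\gamma_r$.*

*Proof.* Let $a=\max(\gamma_r,\Delta^2)$, and let $\Omega'$ be the critical bandwidth for the thresholds $a$ and $a+\Delta$. By (1), $\Omega'\le q$, and either $\Omega'=\Omega$ or $\Omega'\le C$. Put $T_1=\max\{1,(1+q^{-2})\Omega'\}$. By (7), for small $c$,
$$b(T_1a)/T_1\le(1+q^{-2})^{-\theta}\Delta\le\Delta-3\tau.$$
Choose a $T_1$-majorant $g_1$ with excess at most $\Delta-2\tau$ at level $a$. By (6), $0\le g_1(x)-|x|\le1+q|x|$.

Let $w(x)=(\sin(\eta x)/(\eta x))^2$ with $\eta=c'q^{-2}$, and define
$$g=wg_1+(1-w)\kappa.$$
This is a $T$-majorant with $T=T_1+2\eta$, and $T^2\le\Omega^2+C$. Since $1-w\le\eta^2x^2$, (5) gives $(1-w)r\le C\eta^2\le\tau$ for small $c'$. Hence $g\le g_1+\tau$, which proves the excess bound.

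Finally, $|x|w(x)\le1/\eta$, so $\|g-\kappa\|_\infty=\|w(g_1-\kappa)\|_\infty\le Cq^3$. By (2), $\|g'\|_\infty\le1+CTq^3\le Cq^4$. ∎

*Proof of Theorem 2, part 1.* Take $(g,\tau)$ from Lemma 3.

**Step 1: removing the noise.** The function $u$ is real by symmetry of $Z$. If $Z'$ is an independent copy of $Z$, then $Z'+\mathrm iZ$ is rotation invariant. The mean value property, and (2) applied to $g'$, give
$$\bar u(x)=\mathbb Eg(x+Z'+\mathrm iZ)=g(x),\qquad \|u'\|_\infty\le2\|g'\|_\infty e^{T^2/2}.\tag{8}$$

**Step 2: bounding the scores.** Apply Lemma 1 with $\Lambda=Cq^4e^{\Omega^2/2}$ and $t=\tau/2$, so that $H=Cq^{14}e^{\Omega^2}$. On its event, a relevant hyperedge satisfies
$$S_e\le\frac1{|e|}\sum_{i\in e}g(y_i-\operatorname{med}_e(y))+\frac\tau2\le\gamma_r+\Delta-\frac\tau2=\gamma_i-\frac\tau2.$$
Since $g\ge|x|$, an irrelevant hyperedge satisfies $S_e\ge ss(y,e)-\tau/2>\gamma_i-\tau/2$.

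**Step 3: all hyperedges.** For $A\ge2$, we have $\min(1,Ae^{-x})\le2e^{-x/\log_2A}$. Take $A=3H^2$, for which $\log_2A\le Cq^2$. Each hyperedge is then misclassified with probability at most $2\exp(-cq^{-16}Ne^{-\Omega^2})$. A union bound finishes the proof. ∎

### 4.3 Lower bound for all selection rules

We first construct two label distributions that differ only at high frequencies.

**Lemma 4.** *Let $T\ge1$ and $a>0$. There are symmetric probability measures $\pi_0,\pi_1$ whose characteristic functions agree on $[-T,T]$, such that*
$$\int|x|\,d\pi_0\le a,\qquad\int r\,d(\pi_0-\pi_1)\ge b(Ta)/T.$$

*Proof.* Let $\mathcal M$ consist of pairs $(\pi_0,\pi_1)$, where $\pi_0$ is a probability measure with $\int|x|\,d\pi_0\le a$ and $\pi_1$ is a nonnegative measure of mass at most one. This set is convex. It is weak-* compact because the moment constraint is closed and ensures tightness of $\pi_0$.

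Let $\mathcal V$ be the space of real Schwartz functions with Fourier transform supported in $[-T,T]$. For $v\in\mathcal V$, the function $h=r+v$ vanishes at infinity. The function $\kappa+v-\inf h$ is a $T$-majorant, and its excess at level $a$ equals $\max_{\mathcal M}\int h\,d(\pi_0-\pi_1)$. This maximum is therefore at least $b(Ta)/T$.

The integral is affine in $v$, and is affine and continuous on the compact convex set $\mathcal M$. Fan's minimax theorem [15] lets us exchange the infimum over $v$ and the maximum. Thus a single pair satisfies
$$\int(r+v)\,d(\pi_0-\pi_1)\ge b(Ta)/T\quad\text{for all }v\in\mathcal V.$$
As $\mathcal V$ is a vector space, $\pi_0-\pi_1$ annihilates it. The characteristic functions then agree on $[-T,T]$, and in particular $\pi_1$ has mass one. Symmetrizing both measures preserves these properties. ∎

For two priors on $y$, let their *overlap* be $\int\min(p_0,p_1)$, where $p_0,p_1$ are the resulting densities of $Y$.

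**Lemma 5.** *Let $\Omega\ge2$ and $N\ge Cq^{12}$. On a hyperedge $e$ of size $N$, there are two compactly supported priors such that, almost surely, $N^{-1}\sum_i|y_i|\le\gamma_r$ under the first and $ss(y,e)>\gamma_i$ under the second. For a universal $c_1>0$, their overlap is at least*
$$\max\{\tfrac12e^{-J},\,1-\sqrt J\}-10\exp(-c_1Nq^{-12}),\qquad J=Cq^{10}Ne^{-\Omega^2}.$$

*Proof.*

**Step 1: creating slack.** By (1), $\Omega\ge2$ implies $\gamma_r\ge cq^{-2}$. Put $T=\Omega/(1+q^{-2})$, so that $T\ge1$ and $T^2\ge\Omega^2-2$. Let $a=(1-c'q^{-2})\gamma_r$. Concavity and (7) give
$$b(Ta)/T\ge(1-c'q^{-2})(1+q^{-2})^\theta\Delta.$$
Choose $c'$ small, and then $\tau=cq^{-4}\le1/7$ with $c$ small, so that
$$a\le\gamma_r-2\tau,\qquad b(Ta)/T\ge\Delta+7\tau.$$
Take $\pi_0,\pi_1$ from Lemma 4 and put $\rho=\pi_1-\pi_0$.

**Step 2: making the tails light.** Let $w(x)=e^{-x^2/(2W^2)}$, where $W=C_1q^2$ and $C_1$ is large. Write $\phi_s$ for the $N(0,s^2)$ density. Fix a smooth even function $\chi$ that equals one on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. Split $w=w_1+w_2$, where
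$$w_2(x)=\int\zeta(\omega)e^{\mathrm i\omega x}\,d\omega,\qquad\zeta=(1-\chi)\phi_{1/W}.$$
Integration by parts and Gaussian tail bounds give
$$(1+|x|)|w_2(x)|\le\|\zeta\|_1+\|\zeta'\|_1\le C/W^2.$$
The function $\kappa w_1$ is Schwartz with Fourier transform supported in $[-1,1]$, so $\int\kappa w_1\,d\rho=0$. Since $|x|w=\kappa w_1+\kappa w_2-r+(1-w)r$, (5) yields
$$\int|x|w\,d\rho\ge\Delta+7\tau-C/W^2\ge\Delta+6\tau.$$

Let $\tilde\pi_j$ be the measure $w\pi_j$ with its missing mass placed at zero. Put $p=\tau/W$ and
$$\Pi_j=(1-p)\tilde\pi_j+pN(0,W^2),\qquad A_j=\int|x|\,d\Pi_j.$$
These laws are symmetric and satisfy
$$A_0\le\gamma_r-\tau,\qquad A_1-A_0\ge\Delta+5\tau,\qquad\int e^{x^2/(4W^2)}\,d\Pi_j\le2.\tag{9}$$

**Step 3: comparing the noisy laws.** For $\sigma>0$ and $z\in\mathbb R$, we have $e^{-(x-z)^2/(2\sigma^2)}=\mathbb Ee^{\mathrm i(x-z)Z/\sigma}$. The Fourier transform of $\rho$ is bounded by $2$ and vanishes on $[-T,T]$. Therefore
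$$\Big|\int e^{-(x-z)^2/(2\sigma^2)}\,d\rho(x)\Big|\le2e^{-\sigma^2T^2/2}.\tag{10}$$

Let $Q_j=\Pi_j*\phi_1$, $s^2=W^2+1$ and $\sigma=W/s$. Then $Q_0\ge p\phi_s$ and
$$Q_1-Q_0=(1-p)\Big[(w\rho)*\phi_1-\phi_1\int w\,d\rho\Big].$$
Completing the square gives
$$w(x)\phi_1(z-x)=s\phi_s(z)\,e^{-(x-\sigma^2z)^2/(2\sigma^2)}.$$
Apply (10) with widths $\sigma$ and $W\ge\sigma$, and use $\phi_1\le s\phi_s$. We obtain $|Q_1-Q_0|\le4se^{-\sigma^2T^2/2}\phi_s$. Since $\sigma^2T^2=T^2-T^2/s^2\ge\Omega^2-3$,
$$\mathrm{KL}(Q_1\|Q_0)\le\int\frac{(Q_1-Q_0)^2}{Q_0}\le\frac{16s^2}{p}e^{-\sigma^2T^2}\le Cq^{10}e^{-\Omega^2}.\tag{11}$$

**Step 4: generating the labels.** Put $k=N-2$. By (9), there is $M\ge0$ with $2M+kA_0=N(\gamma_r-\tau)$. Under prior $j$, give two nodes the labels $M$ and $-M$, and draw the remaining labels $X_1,\dots,X_k$ independently from $\Pi_j$.

Let $\bar A$ and $\bar s$ be the averages of $|X_i|$ and $\operatorname{sgn}X_i$. By (9), $A_j\le CW$. Hoeffding's inequality for sub-Gaussian variables [17] shows that
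$$|\bar A-A_j|\le\tau,\qquad2\bar A|\bar s|\le\tau\tag{12}$$
hold except with probability $4\exp(-c_1Nq^{-12})$, because $\tau^2/W^2\asymp q^{-12}$.

For $j=0$, (12) gives $\sum_i|y_i|\le N\gamma_r$. For $j=1$, let $\mu$ be a median of the $X_i$. Then $|\mu|\le2\bar A$, and
$$\sum_i|X_i-\mu|\ge\sum_i\operatorname{sgn}(X_i)(X_i-\mu)\ge k(\bar A-2\bar A|\bar s|)\ge k(A_1-2\tau).$$
The two fixed nodes contribute at least $2M$ for any centre. Hence
$$N\,ss(y,e)\ge N(\gamma_r-\tau)+(N-2)(\Delta+3\tau)>N\gamma_i,$$
where the last step uses $N\tau>\Delta+3\tau$.

**Step 5: the overlap.** By (11), the two laws of $Y$ have divergence at most $J$. The Bretagnolle–Huber and Pinsker inequalities [16, Chapter 2] bound their overlap below by $\frac12e^{-J}$ and $1-\sqrt J$, respectively.

Condition each prior on (12) and on a sufficiently large bounded set. This changes it by at most $5\exp(-c_1Nq^{-12})$ in total variation, which proves the lemma. ∎

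*Proof of Theorem 2, part 2.*

**Step 1: one hyperedge.** We claim that there are a relevant and an irrelevant compactly supported prior with overlap
$$\omega\ge\tfrac14\exp(-Cq^{22}Ne^{-\Omega^2}).$$
Suppose first that $e^{\Omega^2}\ge C_2q^{22}$, with $C_2$ large. Then $\Omega\ge2$ and $J\le c_1Nq^{-12}/2$. For $N\ge Cq^{12}$, Lemma 5 gives $\omega\ge\frac14e^{-J}$, as required.

Otherwise, let $v$ have $\lfloor N/2\rfloor$ entries equal to each of $\pm N/(2\lfloor N/2\rfloor)$, with any remaining entry zero. Then $ss(v,e)=1$ and $\|v\|_2^2\le3N/2$. The fixed labels $\gamma_rv$ and $(\gamma_r+2\Delta)v$ give divergence at most $3N\le3C_2q^{22}Ne^{-\Omega^2}$. The Bretagnolle–Huber inequality again proves the claim.

**Step 2: the whole hypergraph.** Partition $V$ into $m_0$ disjoint hyperedges of size $N$ and singletons. On each chosen hyperedge, independently, toss a fair coin and draw the labels from the corresponding prior. Give the singletons label zero, and then add a fixed offset to each part.

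Every other hyperedge meets at least two parts. Since $ss(y,e)\ge|y_i-y_j|/|e|$ for $i,j\in e$, sufficiently separated offsets make all of those hyperedges irrelevant. Thus (A2) holds.

Recovery requires guessing every coin. The coins are independent given $Y$, and the best probability of guessing one is $1-\omega/2$. So every rule succeeds with average probability at most $(1-\omega/2)^{m_0}$. ∎

### 4.4 Sharp constants

*Proof of Corollary 1.* Since $P^*$ is nonincreasing in $\gamma_i$, we may take $\Delta=(1\pm\varepsilon)\Delta^*$. By Lemma 2, $\Delta\to0$ and $\log q=o(\ell)$. In particular, $N\ge Cq^{12}$ eventually.

For the plus sign, put $T=\sqrt\ell/(1+\varepsilon)$. Monotonicity of $b$ gives $b(T\gamma_r)/T\le\Delta$, so $\Omega\le T$. Then $q^{-16}Ne^{-\Omega^2}/\log2m\to\infty$, and part 1 of Theorem 2 gives $P^*\to0$.

For the minus sign, the same argument gives $\Omega\ge\sqrt\ell/(1-\varepsilon)$. Then $Cq^{22}Ne^{-\Omega^2}\le\log2m_0$ eventually, and part 2 gives $P^*\ge1-e^{-1/16}$. ∎

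*Proof of Corollary 2.* Fix $\varepsilon\in(0,1)$ and choose $g_1\in\mathcal E_1$ within $\beta+\varepsilon$ of $|x|$. Its derivative is bounded, by (2) applied to $g_1-\kappa$. Put $T^2=(1-\varepsilon)\log n$, $g(x)=g_1(Tx)/T$ and $u(x)=\mathbb Eg(x+\mathrm iZ)$. By (8), the estimator $n^{-1}\sum_iu(Y_i)$ has absolute bias at most $(\beta+\varepsilon)/T$ and variance $O(n^{-\varepsilon})$.

For the lower bound, use Lemma 5 with $N=n$, $\gamma_r=1$ and $\Delta=2(1-\varepsilon)\beta/\sqrt{\log n}$. By (1), $\Omega^2\sim(1-\varepsilon)^{-2}\log n$, so the overlap tends to one. The functional is at most $\gamma_r$ under one prior and exceeds $\gamma_i$ under the other. Since
$$(x-\gamma_r)_+^2+(\gamma_i-x)_+^2\ge\Delta^2/2\qquad(x\in\mathbb R),$$
the Bayes risk under their equal mixture is at least $(1-o(1))\Delta^2/4$. Letting $\varepsilon\to0$ in both bounds finishes the proof. ∎

### 4.5 Sparsistency with an uncertain noise level

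*Proof of Theorem 3.* Write $Y=y'+\delta_1\xi'$ with $y'=y+\sqrt{\delta^2-\delta_1^2}\,\xi$, where $\xi$ and $\xi'$ are independent standard Gaussian vectors.

**Step 1: sufficiency.** Jensen's inequality and the triangle inequality give
$$ss(y,e)\le\mathbb E\,ss(y',e)\le ss(y,e)+\Delta_0.$$
Put $t=\min\{(\Delta-\Delta_0)/3,\delta_1\}$. Except with probability $2m\exp(-Nt^2/(2\delta_2^2))$, every $ss(y',e)$ is within $t$ of its mean. Then $y'$ satisfies (A2) with thresholds $\gamma_i-2t$ and $\gamma_i-t$, and has the same relevant hyperedges as $y$. Conditionally on $y'$, apply part 1 of Theorem 2 with noise level $\delta_1$.

**Step 2: necessity.** On a smallest hyperedge $e$, take the relevant label $(N\gamma_r/2,-N\gamma_r/2,0,\dots,0)$, and let $\delta=\delta_2$. Give the other nodes labels so widely separated that all other hyperedges are irrelevant for $y$, and also for $y'$ with probability at least $1-1/N$.

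By (4) with $s=0$ and noise level $\sqrt{\delta_2^2-\delta_1^2}$,
$$ss(y',e)\ge\gamma_r+\Delta_0-o_P(1).$$
Thus, with probability $1-o(1)$, the label $y'$ satisfies (A2) and makes $e$ irrelevant. The fixed label $y$ with noise $\delta_2$ and the random label $y'$ with noise $\delta_1$ produce the same law of $Y$. The two failure probabilities therefore sum to at least $1-o(1)$. ∎

## 5 Conclusion

We determined when relevant hyperedges can be recovered from labels with Gaussian noise. Joint selection has the exact threshold $\psi(\gamma_i)=\gamma_r+\psi(0)$. Deconvolved selection works for every positive gap and attains the optimal vanishing gap, including its constant. When the noise level is uncertain, a fixed gap is necessary, and we found its value. The exact power of $\delta/\Delta$ in the error exponent remains open.
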